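# Normalized Cut with Linear Constraints in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about a segmentation can be imposed through linear constraints on the spectral relaxation of normalized cut. Existing algorithms slow down when the eigenvalues are small or the constraints are numerous. With more than two segments, the scalable ones are in general only known to reach critical points. In this paper we show that the cost of the graph and the cost of the constraints add rather than multiply. For a graph with edge set $E$ and a constraint matrix $B$ with $m$ rows, we get within a factor $1+\varepsilon$ of the global optimum in time
$$\tilde O\big((|E|+\operatorname{nnz}(B)+m^2)\,\varepsilon^{-1/2}+m^\omega\big),$$
where $\omega$ is the matrix multiplication exponent. Nothing is assumed about eigengaps or the conditioning of $B$. The bound holds for any fixed number of segments, and with any fixed number of additional inequalities. The term $m^\omega$ cannot be improved without a faster solver for dense linear systems, even if the constraints only control sizes in disjoint regions.

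## 1. Introduction

Normalized cut [20] segments an image by building a graph on its pixels and computing a few eigenvectors. Often something is known about the answer in advance, such as the labels of some pixels or the size of a segment inside a region. Xu, Li and Schuurmans [24] express this knowledge by linear equations and solve the resulting problem with a projected power method. Their work leaves three matters open: a bound on the number of iterations, the extension to more than two segments, and inequality constraints.

Behind these lies the question of how much the constraints should cost. Without them, the relaxation can be approximated in nearly linear time [22]. With $m$ constraints, the usual way to apply a fast Laplacian solver is to call it once per constraint. On $n$ pixels this takes at least $nm$ operations, even if the constraints together have only $O(n)$ nonzero coefficients.

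In this paper we remove that product. For fixed accuracy, and up to logarithmic factors, our algorithm costs as much as reading the input and inverting one $m\times m$ matrix. It has two parts. The first reduces the nonconvex problem, including its multiway and inequality versions, to polylogarithmically many variables by solving constrained linear systems. The second solves those systems with a number of passes over the graph that does not grow with $m$.

Section 2 fixes notation and lists the results we use. Section 3 gives the algorithm and its analysis, and Section 4 compares it with earlier work. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Preliminaries

Let $(V,E)$ be a connected graph with $n\ge2$ vertices and edge weights $1\le w_{xy}\le\bar w$. Let $\mathbf d$ be its degree vector, $D=\operatorname{diag}(\mathbf d)$, and $L$ its Laplacian. The energy of $f\in\mathbb R^V$ is
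$$\mathcal E(f)=f^\top Lf=\sum_{xy\in E}w_{xy}(f(x)-f(y))^2 .$$
Put $\mathcal L=D^{-1/2}LD^{-1/2}$, and let $\mathbf e$ be the all-ones vector. If $\mathbf d^\top f=0$, summing along a path from a maximum of $f$ to a minimum gives $\max f^2\le n\mathcal E(f)$. Hence, with $\sigma=1/(n^3\bar w)$,
$$\sigma\|g\|^2\le g^\top\mathcal Lg\le2\|g\|^2\qquad\text{for }g\perp D^{1/2}\mathbf e. \tag{1}$$

Suppose a symmetric matrix $M$ is positive definite on $\ker B$. The *constrained inverse* $T(M,B)$ inverts the compression of $M$ to $\ker B$ and vanishes on the orthogonal complement. Equivalently,
$$b^\top T(M,B)\,b=\max_{0\ne u\in\ker B}\frac{(b^\top u)^2}{u^\top Mu}. \tag{2}$$
If $M\succ0$ and $B$ has full row rank, then $T(M,B)=M^{-1}-M^{-1}B^\top(BM^{-1}B^\top)^{-1}BM^{-1}$. We write $M'\approx_\xi M$ for $(1-\xi)M\preceq M'\preceq(1+\xi)M$.

We count real arithmetic operations, and $2<\omega<2.38$ is an exponent for matrix multiplication. Given accuracies $\varepsilon,\delta\in(0,1]$, put $\nu=n\bar w/(\varepsilon\delta)$. The terms "polynomial" and "high probability" refer to $\nu$, and $\tilde O$ hides powers of $\log\nu$. We use four published results.

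**Fact 1** [22]. Let $M$ be the Laplacian of a connected graph with the rows and columns of a nonempty vertex set deleted. For polynomially small $\xi$, a symmetric linear operator that is $\approx_\xi M^{-1}$ can be built with high probability, and applied, in time $\tilde O(|E|)$.

**Fact 2** [7]. There is a random matrix $\Pi$ with $O(m\log\nu)$ rows, whose columns have unit norm and $O(\log\nu)$ nonzeros, with the following property. For any fixed $A$ with $m$ columns and polynomially many rows, $(\Pi A)^\top\Pi A\approx_{1/2}A^\top A$ with high probability.

**Fact 3** [17]. Let $T\succeq0$ have eigenvalues $\tau_1\ge\tau_2\ge\cdots$ and rank greater than $\ell$. With probability $0.99$, block Krylov iteration of depth $O(\eta^{-1/2}\log n)$ returns a matrix $Z$ with $\ell$ orthonormal columns in the range of $T$ such that
$$\|(I-ZZ^\top)T\|\le(1+\eta)\tau_{\ell+1},\qquad \sigma_{\min}(TZ)\ge(1-\eta)\tau_\ell .$$
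The second bound follows from the per-vector guarantee of [17], since $Z^\top T^2Z$ is diagonal. For fixed $\ell$, the block Lanczos recurrence makes the work other than products with $T$ equal to $\tilde O(n\eta^{-1/2})$.

**Fact 4** [2]. Consider minimizing a quadratic subject to a fixed number of quadratic inequalities, one of them strictly convex, with rational data and a nonempty feasible set. One can find a point that violates each constraint by at most $\xi$ and has value at most the optimum plus $\xi$. The time is polynomial in the bit size and $\log(1/\xi)$.

## 3. Multiway normalized cut with linear constraints

The relaxation for $k+1$ segments has a variable $X\in\mathbb R^{n\times k}$:
$$\begin{aligned}\mathrm{OPT}=\min_X\quad&\operatorname{tr}(X^\top\mathcal LX)\\ \text{subject to}\quad&X^\top X=I,\quad BX=C,\quad \langle F_i,X\rangle\le t_i\ \ (1\le i\le r).\end{aligned}\tag{3}$$
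Here $B\in\mathbb R^{m\times n}$ has full row rank, and one of its equations is the balance condition $\mathbf e^\top D^{1/2}X=0$. We normalize so that $\|F_i\|_F\le1$ and $|t_i|\le\sqrt k$. By (1), $k\sigma\le\mathrm{OPT}\le2k$. The problem of [24] is the case $k=1$, $r=0$.

**Theorem 1.** *Fix $k\ge1$ and $r\ge0$. Given a feasible instance of (3), Algorithm 1 returns, with probability at least $0.9$, a matrix $X$ with*
$$\operatorname{tr}(X^\top\mathcal LX)\le(1+\varepsilon)\,\mathrm{OPT},\qquad BX=C,\qquad\|X^\top X-I\|\le\delta,\qquad\langle F_i,X\rangle\le t_i+\delta .$$
*Its running time is $\tilde O\big((|E|+\operatorname{nnz}(B)+m^2)\,\varepsilon^{-1/2}+m^\omega\big)$.*

### 3.1. Algorithm

The main subroutine is the following solver, which we construct in Section 3.3.

**Theorem 2.** *Let $B$ have full row rank and contain the balance row. Let $M=\mathcal L+\lambda I$, where $\lambda\ge0$ is polynomially bounded, and let $\xi$ be polynomially small. After preprocessing in time $\tilde O(|E|+\operatorname{nnz}(B)+m^\omega)$, which succeeds with high probability, each of the following takes time $\tilde O(|E|+\operatorname{nnz}(B)+m^2)$:*

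*(a) applying a fixed symmetric linear operator $\tilde T\approx_\xi T(M,B)$;*

*(b) if $\lambda\ge\sigma$, finding for a given $c$ a solution of $Bx=c$ for which $x^\top Mx$ is at most twice its minimum.*

The range of $\tilde T$ is exactly $\ker B$, so solver errors never disturb the equations.

Set $\eta=\varepsilon/200$, $\ell=k(r+3)+1$ and $\xi=\nu^{-c_0}$, where $c_0$ is a large constant.

---

**Algorithm 1** Solve (3)

1. Apply Theorem 2(b) with $\lambda=\sigma$ to the columns of $C$, obtaining $X_0$. Put $A=[X_0,\ \mathcal LX_0,\ F_1,\dots,F_r]$.
2. Build $\tilde T\approx_\eta T(\mathcal L,B)$ and obtain $Z$ from Fact 3. Put $Y=\tilde TZ$ and $\theta=1/\sigma_{\min}(Y)$. Let $B'$ be $B$ with the rows of $Z^\top$ appended.
3. Cover $[\eta\theta,1/\xi]$ by consecutive intervals $[s,2s]$, starting at $\eta\theta$. In each, take the $q+1$ Chebyshev extreme points, where $q=\lceil\log_5(1/\xi)\rceil$.
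4. For each such point $s_i$, build a linear operator $\tilde R_i$ on $\ker B'$, extended by zero, with $\|\tilde R_i-R(s_i)\|\le\xi$. Here
$$R(s)=s\,T(\mathcal L+\lambda I,B'),\qquad\lambda=s-(1-3\eta)\theta .$$
5. Let $\mathcal S$ be the span of the columns of $Y$ and of all the matrices $\tilde R_i[A,Y]$.
6. Use Fact 4 to solve (3), with slightly relaxed constraints, over $X\in X_0+\mathcal S^k$.

---

If $\dim\ker B\le\ell$, we replace steps 2–5 by taking $\mathcal S=\ker B$, which is spanned by the images under $\tilde T$ of $\ell$ Gaussian vectors. Below we assume $\dim\ker B>\ell$.

The idea is as follows. After a rotation, each column of an optimal solution solves a linear system with an unknown shift $\lambda$. That system may be singular or indefinite. We therefore lower the objective slightly on the range of $Y$, which keeps every shift away from the spectrum on $\ker B'$. On that subspace the solutions vary analytically with the shift, so a few samples span all of them to high accuracy.

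### 3.2. Convergence analysis

Write $\mathcal N=\ker B$, $\mathcal N'=\ker B'$ and $\mathcal Y=\operatorname{range}(Y)$. Let $\tilde H$ be the inverse of $\tilde T$ on $\mathcal N$, so that
$$(1-\eta)\,u^\top\tilde Hu\le u^\top\mathcal Lu\le(1+\eta)\,u^\top\tilde Hu\qquad(u\in\mathcal N).$$
For $y=Y\alpha$ we have $\tilde Hy=Z\alpha$. Hence $\mathcal N=\mathcal Y\oplus\mathcal N'$ is an $\tilde H$-orthogonal decomposition, and
$$y^\top\tilde Hy\le\|\alpha\|\,\|y\|\le\theta\|y\|^2\qquad(y\in\mathcal Y). \tag{4}$$
For $z\in\mathcal N'$, Fact 3 gives $z^\top\tilde Tz\le(1+\eta)\tau_\ell\|z\|^2$, and also $1/\tau_\ell\ge(1-\eta)\theta$. Since $\|z\|^4\le(z^\top\tilde Hz)(z^\top\tilde Tz)$, we obtain
$$z^\top\mathcal Lz\ge(1-3\eta)\theta\|z\|^2\qquad(z\in\mathcal N'). \tag{5}$$
In particular, $R(s)$ is defined for all $s>0$. From (1) and (5), $\sigma/2\le\theta\le3$.

**Lemma 1.** *For every $U\in\mathcal N^k$ there is $U'\in\mathcal N^k$ such that*
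$$U'^\top U'=U^\top U,\qquad A^\top U'=A^\top U,\qquad\operatorname{tr}(U'^\top\mathcal LU')\le(1+10\eta)\operatorname{tr}(U^\top\mathcal LU),$$
*and the distance from $U'$ to $\mathcal S^k$ is at most $(q+3)\,\xi\,\nu^{O(1)}\|U\|_F$. The exponent does not depend on $c_0$.*

**Proof.** For $u=y+z$ with $y\in\mathcal Y$ and $z\in\mathcal N'$, define
$$Q(u)=(1-4\eta)\,y^\top\tilde Hy+z^\top\mathcal Lz,$$
and write $Q(u,v)$ for the associated bilinear form. By $\tilde H$-orthogonality,
$$(1-5\eta)\,u^\top\mathcal Lu\le Q(u)\le(1+3\eta)\,u^\top\mathcal Lu .$$
Let $U'=[u_1,\dots,u_k]$ minimize $\sum_jQ(u_j)$ on the compact subset of $\mathcal N^k$ defined by the two required equations. The trace bound follows because $(1+3\eta)/(1-5\eta)\le1+10\eta$. It remains to bound the distance. We may multiply $U$ and $U'$ on the right by the same orthogonal matrix, since this affects neither minimality nor the conclusion.

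*Multipliers.* Let $\mathcal N_A=\{v\in\mathcal N:A^\top v=0\}$, and let $\hat u_j$ be the orthogonal projection of $u_j$ onto $\mathcal N_A$. The constraints fix the vectors $u_j-\hat u_j$ and the Gram matrix of the $\hat u_j$. After a rotation, $\hat u_1,\dots,\hat u_{k'}$ are independent and the other $\hat u_j$ vanish. The Gram map is a submersion at an independent tuple, so there is a symmetric matrix of Lagrange multipliers. A further rotation of the first $k'$ columns diagonalizes it, giving
$$Q(u_j,v)+\lambda_ju_j^\top v=0\qquad(v\in\mathcal N_A,\ j\le k'). \tag{6}$$

Fix $j\le k'$. Let $p\neq0$ be the component of $\hat u_j$ orthogonal to the other $\hat u_i$. The matrix $A$ has $k(r+2)$ columns and $\dim\mathcal Y=\ell$. So there is $y\in\mathcal Y\cap\mathcal N_A$ that is orthogonal to every $\hat u_i$ and has $\|y\|=\|p\|$.

Adding $v_t=(\cos t-1)p+(\sin t)y$ to $u_j$ preserves all the constraints. By (6) it changes the objective by $Q(v_t)+\lambda_j\|v_t\|^2$, which must be nonnegative. Dividing by $t^2$ and letting $t\to0$ gives $Q(y)+\lambda_j\|y\|^2\ge0$. By (4), $\lambda_j\ge-(1-4\eta)\theta$, so
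$$s:=\lambda_j+(1-3\eta)\theta\ge\eta\theta .$$

*Form of the columns.* Let $P'$ be the orthogonal projection onto $\mathcal N'$, and write $u_j=y_j+z_j$ as above. The functional in (6) vanishes on $\mathcal N_A$, so on $\mathcal N$ it has the form $v\mapsto v^\top A\alpha$. Testing it on $\mathcal N'$ gives
$$P'(\mathcal L+\lambda_jI)z_j=P'(A\alpha-\lambda_jy_j).$$
Therefore
$$z_j=R(s)v_j,\qquad v_j\in P'\operatorname{range}[A,Y],\qquad\|v_j\|\le\Big(1+\frac2{\eta\theta}\Big)\|z_j\|. \tag{7}$$
For $j>k'$, the functional $v\mapsto u_j^\top v$ vanishes on $\mathcal N_A$. The same argument then gives (7) with $s=\infty$ and $R(\infty)=P'$. In both cases $\sigma\|z_j\|^2\le Q(u_j)\le3\|u_j\|^2$, so $\|v_j\|\le\nu^{O(1)}\|u_j\|$.

*Interpolation.* On $\mathcal N'$ the operators $R(s)$ have a common orthonormal eigenbasis. By (1) and (5), their eigenvalues are $s/(s+h)$ with $0\le h\le2$. Such a function is analytic and bounded by $1$ for $\operatorname{Re}s>0$. This half-plane contains the Bernstein ellipse of parameter $5$ around each interval of step 3.

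Chebyshev interpolation on such an interval therefore has error at most $5^{-q}\le\xi$, and its coefficients have absolute sum at most $q+1$ [23, Theorems 8.2 and 15.2]. Beyond the last interval, $R(s)$ changes by at most $2\xi$. So every $R(s)$ with $\eta\theta\le s\le\infty$ is within $(q+3)\xi$ of a linear combination of the $\tilde R_i$.

Finally, $y_j\in\mathcal S$, and $\tilde R_iv_j\in\mathcal S$ because $\tilde R_iP'=\tilde R_i$. The distance bound follows from (7). ∎

**Proof of Theorem 1.** Let $X^*$ be optimal and put $U=X^*-X_0$. By Theorem 2(b),
$$\operatorname{tr}\big(X_0^\top(\mathcal L+\sigma I)X_0\big)\le2(\mathrm{OPT}+k\sigma)\le4\,\mathrm{OPT}.$$
Thus $\|X_0\|_F$ is polynomially bounded and $\operatorname{tr}(U^\top\mathcal LU)\le10\,\mathrm{OPT}$.

Take $U'$ from Lemma 1. The matrix $A$ contains $X_0$ and the $F_i$, so $X'=X_0+U'$ is feasible for (3). It also contains $\mathcal LX_0$, so the cross term of the objective is unchanged. Hence
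$$\operatorname{tr}(X'^\top\mathcal LX')\le\mathrm{OPT}+100\eta\,\mathrm{OPT}=(1+\varepsilon/2)\,\mathrm{OPT}.$$

Let $\delta_1$ be a small constant multiple of $\varepsilon\delta\sigma$, and let $S$ be an orthonormal basis of $\mathcal S$. For large $c_0$, the matrix $X_0+SS^\top U'$ is within $\delta_1$ of $X'$. In step 6 we minimize over $X=X_0+SW$ subject to
$$|(X^\top X-I)_{ij}|\le4\delta_1,\qquad\langle F_i,X\rangle\le t_i+2\delta_1,\qquad\|W\|_F^2\le\lceil\sqrt k+\|X_0\|_F\rceil^2 .$$
All coefficients are polynomially bounded. We round them to $O(\log\nu)$ bits, so that each polynomial changes by at most $\delta_1$ on twice the last ball. The point $W=S^\top U'$ remains feasible.

Fact 4 now returns a point that violates the constraints of (3) by $O(\delta_1)$ and has objective at most $(1+\varepsilon/2)\mathrm{OPT}+O(\delta_1)$. Since $\mathrm{OPT}\ge\sigma$ and $\mathcal S\subseteq\ker B$, it has the stated properties.

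For the running time, note that there are $O(\log^2\nu)$ points $s_i$. So $\dim\mathcal S=O(\log^2\nu)$, and step 6 takes $\tilde O(|E|)$ time to set up and $\tilde O(1)$ time to solve. If the shift $\lambda$ in step 4 is nonnegative, Theorem 2 provides $\tilde R_i$ directly. If it is negative, put $T'=T(\mathcal L,B')$, so that
$$R(s_i)=s_i\,T'(I+\lambda T')^{-1}.$$
Because $\lambda\ge-(1-4\eta)\theta$, (5) puts the spectrum of $I+\lambda T'$ in $[\eta,1]$. We replace $T'$ by a sufficiently accurate operator from Theorem 2. We replace the inverse by a Chebyshev approximation to $1/x$ on $[\eta/2,1]$, of degree $\tilde O(\eta^{-1/2})$. This gives $\tilde R_i$.

Together with step 2, the algorithm runs the preprocessing of Theorem 2 a total of $\tilde O(1)$ times and applies the resulting operators $\tilde O(\varepsilon^{-1/2})$ times. ∎

### 3.3. Solving the constrained systems

To apply $T(M,B)$ we need a preconditioner for $BM^{-1}B^\top$, and we must find it without computing $M^{-1}B^\top$. We do this by testing the rows of $B$ against a family of functions that overlap very little.

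**Lemma 2.** *In time $\tilde O(|E|)$, and with high probability, one can compute functions $\varphi_1,\dots,\varphi_N$ on $V$ such that:*

*(i) each vertex lies in at most $\Delta=O(\log^3\nu)$ of their supports;*

*(ii) every $f$ can be written as a constant plus $\sum_i\alpha_i\varphi_i$, with $\sum_i\alpha_i^2\,\mathcal E(\varphi_i)\le K\,\mathcal E(f)$ and $K=O(\log^2\nu)$.*

**Proof.** For a nonempty $\Omega\subseteq V$, let $p_x$ be the distribution of the point at which the random walk from $x$ first meets $\Omega$. It is a point mass if $x\in\Omega$. The harmonic extension $x\mapsto\sum_ap_x(a)f(a)$ has energy at most $\mathcal E(f)$. By Fact 1 it can be computed to polynomially small pointwise error in time $\tilde O(|E|)$.

For $a\in\Omega$ and $\Omega'\subseteq\Omega\setminus\{a\}$, put
$$c(a,\Omega')=\sum_yw_{ay}\,p_y(\Omega'),\qquad c(a)=c(a,\Omega\setminus\{a\}).$$
When $|\Omega|\ge2$, $c(a)$ is the effective conductance from $a$ to the rest of $\Omega$, so $c(a)\ge1/n$.

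*Step 1: nested sets.* We construct $V=\Omega_0\supset\dots\supset\Omega_J$, with $|\Omega_J|=1$ and $J=O(\log n)$, such that, relative to $\Omega_j$,
$$c(a,\Omega_{j+1})\ge c(a)/8\qquad(a\in\Omega_j\setminus\Omega_{j+1}). \tag{8}$$
Color $\Omega_j$ red and blue uniformly at random. Let $t(a)$ be the value of $c(a,\cdot)$ on the color class that does not contain $a$. If $h$ is the harmonic extension of the indicator of the blue set, then $t(a)=|Lh(a)|$. One solve therefore gives all the $t(a)$ within $1/(100n)$. Given the color of $a$, the variable $t(a)$ lies in $[0,c(a)]$ and is symmetric about $c(a)/2$. So the largest computed value $\hat c(a)$ over $O(\log\nu)$ colorings lies in $[0.49c(a),1.01c(a)]$ with high probability.

Take a fresh coloring and remove each red $a$ whose computed $t(a)$ is at least $\hat c(a)/3$. All blue vertices remain, so (8) holds and the remaining set is nonempty. Each vertex is removed with probability at least $1/4$. Hence at least an eighth of them are removed with probability at least $1/7$, and we retry until this happens.

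*Step 2: edge lengths.* Let $p^j_x$ be the distributions for $\Omega_j$, and put $\rho_j(x,y)=\|p_x^j-p_y^j\|_1$. If $h$ is the harmonic extension of independent standard Cauchy variables on $\Omega_j$, then $h(x)-h(y)$ is Cauchy with scale $\rho_j(x,y)$. We take medians of $|h(x)-h(y)|$ over $O(\log\nu)$ trials, rescale them, and add a margin for solver error. With high probability this gives positive edge lengths satisfying
$$\rho_j\le l_j\le2\rho_j+\beta,\qquad\beta=1/(n^2\bar w).$$
The shortest-path metric $\operatorname{dist}_j$ of these lengths dominates $\rho_j$ on all pairs.

*Step 3: partitions of unity.* Let $s$ be a large multiple of $\lceil\log\nu\rceil$. Give each vertex $v$ an independent exponential variable $b_v$ of rate $s$. With high probability all of them are at most $1/2$. The score of $v$ at $x$ is $b_v-\operatorname{dist}_j(v,x)$. Let $\psi_v(x)$ be $s$ times the amount by which this exceeds the best other score at $x$, clipped to $[0,1]$. Dijkstra's algorithm, keeping the best two centers at each vertex, computes all these functions.

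The $\psi_v$ have disjoint supports and are $2s$-Lipschitz. The score of $x$ at itself is nonnegative, so the support of $\psi_v$ lies within distance $1/2$ of $v$. By memorylessness, the probability that $v$ wins at $x$ by at least $1/s$ is at least $e^{-1}$ times the probability that it wins. Summing over $v$, some $\psi_v(x)$ equals $1$ with probability at least $e^{-1}$.

Repeat this $s$ times. With high probability the sum of all the functions is at least $s/4$ everywhere, and this sum is $4s^2$-Lipschitz. Dividing by it gives a partition of unity $\mathcal P_j$ with at most $s$ nonzero members at each vertex. Each $\phi\in\mathcal P_j$ has support of $\rho_j$-diameter at most $1$, and satisfies
$$0\le\phi\le4/s,\qquad|\phi(x)-\phi(y)|\le72\,l_j(x,y)\quad(xy\in E).$$

The functions $\varphi_i$ are the nonzero products $\phi\phi'$ with $\phi\in\mathcal P_j$, $\phi'\in\mathcal P_{j+1}$ and $0\le j<J$. They satisfy (i) with $\Delta=s^2J$. For each $j$, at most $2s^2$ products change across a given edge, each by $O((l_j+l_{j+1})/s)$. Therefore
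$$\sum_{\phi,\phi'}\big(\phi\phi'(x)-\phi\phi'(y)\big)^2=O\big(l_j(x,y)^2+l_{j+1}(x,y)^2\big). \tag{9}$$

*Step 4: an entropy bound.* Fix $j$ and put $\Gamma(x)=\sum_yw_{xy}\big(l_j(x,y)^2+l_{j+1}(x,y)^2\big)$. Let $G_i$ be the inverse of the principal submatrix of $L$ on $V\setminus\Omega_i$, padded with zeros. Its entries lie in $[0,n]$. We claim that
$$G_i\Gamma=O(\log n)\quad\text{pointwise, for }i=j,j+1. \tag{10}$$

Put $\gamma_i(x)=\sum_yw_{xy}\rho_i(x,y)^2$. Let $\bar p_x$ be the average of $p^i_x$ and the uniform distribution on $\Omega_i$. Let $h_i(x)$ be the entropy of $\bar p_x$, minus its common value on $\Omega_i$. By concavity, $0\le h_i\le\ln n$. For $x\notin\Omega_i$, $\bar p_x$ is the weighted average of the $\bar p_y$ over the neighbors $y$ of $x$. Pinsker's inequality then gives
$$Lh_i(x)=\sum_yw_{xy}\operatorname{KL}(\bar p_y\|\bar p_x)\ge\gamma_i(x)/8 .$$

Now let $a\in\Omega_j\setminus\Omega_{j+1}$ and take $i=j$. We have $\|\bar p_y-\bar p_a\|_1=1-p^j_y(a)$, and all coordinates of these distributions are at least $1/(2n)$. Hence $h_j(y)\le(1-p_y^j(a))\ln(2n)$. It follows that
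$$Lh_j(a)\ge-c(a)\ln(2n),\qquad\gamma_j(a)\le4c(a).$$
The function $\chi(x)=p_x^j(\Omega_j\setminus\Omega_{j+1})$ is harmonic off $\Omega_j$, and $L\chi(a)\ge c(a)/8$ by (8). So
$$\zeta=8h_j+8h_{j+1}+8\big(4+8\ln(2n)\big)\chi$$
satisfies $0\le\zeta=O(\log n)$ everywhere and $L\zeta\ge\gamma_j+\gamma_{j+1}$ off $\Omega_{j+1}$. The maximum principle gives $G_i(\gamma_j+\gamma_{j+1})\le\zeta$ for both values of $i$. Since $\Gamma\le8(\gamma_j+\gamma_{j+1})+4\beta^2\mathbf d$ and $\beta^2G_i\mathbf d\le1$, this proves (10).

*Step 5: the decomposition.* Given $f$, let $u_i(x)$ and $v_i(x)$ be its mean and variance under $p^i_x$. Put $\Theta=v_j+v_{j+1}+(u_j-u_{j+1})^2$. We first show that
$$\langle\Gamma,\Theta\rangle=O(\log n)\,\mathcal E(f). \tag{11}$$

The function $v_i$ vanishes on $\Omega_i$. Elsewhere it satisfies $Lv_i=g_i$, where $g_i(x)=\sum_yw_{xy}(u_i(x)-u_i(y))^2$. Thus $v_i=G_ig_i$. Since $g_i\ge0$ has sum $2\mathcal E(u_i)\le2\mathcal E(f)$, (10) gives
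$$\langle\Gamma,v_i\rangle=\langle G_i\Gamma,g_i\rangle=O(\log n)\,\mathcal E(f).$$
Also by (10), the nonnegative matrix $G_{j+1}\operatorname{diag}(\Gamma)$ has row sums, and hence spectral radius, $O(\log n)$. So $\langle\Gamma,u^2\rangle=O(\log n)\mathcal E(u)$ for every $u$ that vanishes on $\Omega_{j+1}$. Taking $u=u_j-u_{j+1}$, whose energy is at most $4\mathcal E(f)$, completes (11).

For $\phi\in\mathcal P_j$, let $y$ minimize $v_j$ on the support of $\phi$, and put $a_\phi=u_j(y)$. For any $x$ in that support, the measure $\min(p_x^j,p_y^j)$ has mass at least $1/2$. Integrating the inequality $(u_j(x)-u_j(y))^2\le2(f-u_j(x))^2+2(f-u_j(y))^2$ against it gives
$$(a_\phi-u_j(x))^2\le8v_j(x). \tag{12}$$

Put $f_j=\sum_{\phi\in\mathcal P_j}a_\phi\phi$. Then $f_0=f$ by (12), $f_J$ is constant, and
$$f_j-f_{j+1}=\sum_{\phi,\phi'}(a_\phi-a_{\phi'})\,\phi\phi' .$$
By (12), $(a_\phi-a_{\phi'})^2\le24\,\Theta$ on the support of $\phi\phi'$. Every edge across which this product changes has an endpoint in its support. So (9) and (11) give
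$$\sum_{\phi,\phi'}(a_\phi-a_{\phi'})^2\,\mathcal E(\phi\phi')=O(\langle\Gamma,\Theta\rangle)=O(\log n)\,\mathcal E(f).$$
Summing over $j$ proves (ii). ∎

**Proof of Theorem 2.** By (1), raising $\lambda$ to at least $\xi\sigma/4$ changes $T(M,B)$ by a factor of at most $1+\xi/4$. So we may assume that $1/\lambda$ is polynomially bounded. Write $\|x\|_M^2=x^\top Mx$.

*The preconditioner.* Add a vertex $o$, joined to each $x$ with weight $\lambda d_x$, and apply Lemma 2 to this graph after rescaling its weights. On functions that vanish at $o$, its energy is the quadratic form of $L+\lambda D$. Discard the constant $\varphi_i$, and let $\Phi$ have rows
$$D^{1/2}\big(\varphi_i-\varphi_i(o)\big)\big/\sqrt{\mathcal E(\varphi_i)},$$
restricted to $V$. At most $\Delta$ of the $\varphi_i$ are nonzero at $o$, so each column of $\Phi$ has at most $2\Delta$ nonzeros.

At most $2\Delta$ functions change across any edge, so Cauchy–Schwarz gives $\|\Phi^\top\alpha\|_M^2\le2\Delta\|\alpha\|^2$. Conversely, by (ii), $M^{-1}b=\Phi^\top\alpha$ for some $\alpha$ with $\|\alpha\|^2\le K\,b^\top M^{-1}b$, and then $b^\top M^{-1}b\le\|\Phi b\|\,\|\alpha\|$. Together these give
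$$K^{-1}M^{-1}\preceq\Phi^\top\Phi\preceq2\Delta M^{-1}.$$

Take $\Pi$ from Fact 2. The matrix $\Pi\Phi B^\top$ has $\tilde O(m)$ rows and can be computed in time $\tilde O(\operatorname{nnz}(B)+m^2)$. We form its Gram matrix $\hat\Sigma$ and invert it in time $\tilde O(m^\omega)$. With $\Sigma=BM^{-1}B^\top$,
$$(2K)^{-1}\Sigma\preceq\hat\Sigma\preceq3\Delta\,\Sigma. \tag{13}$$

*An exact projection.* The operator $B^\#=\Phi^\top\Pi^\top\Pi\Phi B^\top\hat\Sigma^{-1}$ satisfies $BB^\#=I$. It also satisfies
$$\|B^\#c\|_M^2\le2\Delta\|\Pi\|^2\,c^\top\hat\Sigma^{-1}c\le\kappa\,c^\top\Sigma^{-1}c=\kappa\min_{Bx=c}\|x\|_M^2, \tag{14}$$
where $\kappa=4K\Delta\|\Pi\|^2$ is polynomially bounded. So $P=I-B^\#B$ is an oblique projection onto $\ker B$, with $\|Px\|_M\le(1+\sqrt\kappa)\|x\|_M$. By (2),
$$PM^{-1}P^\top\preceq(1+\sqrt\kappa)^2\,T(M,B). \tag{15}$$

*Part (a).* Let $\xi'=\xi/(10(1+\sqrt\kappa)^2)$, and take $\tilde M^{-1}\approx_{\xi'}M^{-1}$ from Fact 1. By (2), $T(\tilde M,B)\approx_{\xi'}T(M,B)$. By (13), a fixed number $\tilde O(1)$ of Richardson steps preconditioned by $\hat\Sigma$ gives a symmetric operator $\Xi\approx_{\xi'}(B\tilde M^{-1}B^\top)^{-1}$. Define
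$$\tilde T=P\big(\tilde M^{-1}-\tilde M^{-1}B^\top\Xi B\tilde M^{-1}\big)P^\top .$$
The middle factor differs from $T(\tilde M,B)$ by an operator between $-2\xi'M^{-1}$ and $2\xi'M^{-1}$. Moreover $P\,T(\tilde M,B)P^\top=T(\tilde M,B)$. So (15) gives $\tilde T\approx_{\xi/2}T(M,B)$. Every factor can be applied in the stated time.

*Part (b).* Put $x_1=B^\#c$. The minimizer is $x_1-T(M,B)Mx_1$, and we return $x_1-\tilde TMx_1$. This vector satisfies the equations, and its error in the $M$-norm is at most $\xi\|x_1\|_M$. By (14), building $\tilde T$ with $\xi\le1/(3\sqrt\kappa)$ is enough. ∎

### 3.4. Discussion

The bound is nearly linear in the input, for fixed $\varepsilon$, whenever $m^\omega\le|E|+\operatorname{nnz}(B)$. The conditioning of $B$ plays no role because (13) and (14) are relative bounds.

The subspace $\mathcal S$ does not depend on the thresholds $t_i$. A tunable size constraint, as in the experiments of [24], can be entered as a pair of inequalities. After one run, each new feasible setting takes polylogarithmic time to solve and $\tilde O(n)$ time to write out.

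Theorem 1 concerns the relaxation (3), and makes no claim about the cut obtained by rounding it. The hidden logarithmic factors are large, and their exponent in step 6 depends on $k$ and $r$. We report no experiments.

## 4. Related work

For $k=1$ and $r=0$, Gander, Golub and von Matt [9] solve (3) with dense factorizations in $O(n^3)$ operations. Eriksson, Olsson and Kahl [8] solve a sequence of eigenvalue problems. The projected power method [24] has no iteration bound in the original paper. Zhou, Bai and Li [25] replace it by a Lanczos method, whose convergence bounds depend on the spectrum of the projected matrix.

Trust-region algorithms [10, 4] avoid gap assumptions and reach *additive* error $\varepsilon$ with $\tilde O(\varepsilon^{-1/2})$ projected products. However, $\mathrm{OPT}$ can be of order $1/n$ on a square grid and $1/n^2$ on a path. Relative error then costs a further factor of $\sqrt n$ or $n$ in these bounds.

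Laplacian solvers give relative error without constraints [22], and have also been used with a single seed constraint [15]. For $m$ general constraints, the best bound we can obtain by combining them with standard sparsification and sketching is $\tilde O(|E|+nm+m^\omega)$ at fixed accuracy. Theorem 1 replaces $nm$ by $\operatorname{nnz}(B)$.

For $k>1$, Holtz et al. [11] study a version of (3) with label constraints. Chen, Cheng and Holtz [5] prove convergence to critical points whose multipliers satisfy an eigenvalue bound, and prove global optimality under additional spectral conditions. Fact 4 applied directly to (3) gives a polynomial algorithm, but with a degree that grows with $k$. Theorem 1 gives global optimality up to $1+\varepsilon$ in nearly linear time, with no spectral condition. For general matrices and unbounded $k$, the problem contains the unbalanced Procrustes problem, which is NP-hard [21].

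The proofs borrow several ideas:

- The multiplier bound in Lemma 1 is of the kind found in [5]. Sampling solutions at logarithmically spaced parameters comes from reduced-basis methods [14].
- Lemma 2 is a stable decomposition in the sense of multilevel preconditioning [3]. Its nested sets adapt the diagonally dominant subsets of [13]. Hitting distributions on shrinking sets are also used in [19].
- The Cauchy sketch is due to Indyk [12], and the exponential shifts to Miller, Peng and Xu [16]. Products of partitions of unity at consecutive scales appear in oblivious routing for shortest paths [18].
- Entropy is used to control the distance between neighboring walk distributions in [1]. Preconditioning with a sparse sketch follows [6].

## 5. Size control

Consider an image whose graph has $O(n)$ edges, divided into $m$ disjoint regions. A size constraint on a region $V_i$ prescribes $\sum_{x\in V_i}d_xf(x)$, where $f=D^{-1/2}X$ is the relaxed labeling. Then $\operatorname{nnz}(B)\le2n$. For $m=n^{0.4}$ and fixed $\varepsilon$, Theorem 1 takes time $\tilde O(n)$, whereas one solve per constraint takes $n^{1.4}$.

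These constraints have disjoint supports and are easy to satisfy, so one might hope to drop the term $m^\omega$ for them. The next result shows that this would speed up the solution of arbitrary dense systems.

**Theorem 3.** *Let $c\ge2$. Suppose the guarantee of Theorem 1, for $k=1$, $r=0$ and $\varepsilon=1$, can be met in time $\tilde O(|E|+m^c)$ when the constraints are the balance condition and $m$ size constraints on disjoint regions. Let $Ax=b$ be an $m\times m$ system with $|A_{ij}|\le a$, $a\ge1$, that has a solution with $\|x\|_\infty\le1$. Then it can be solved to residual $\delta$ in time $m^c\operatorname{polylog}(ma/\delta)$.*

**Proof.** Introduce an unknown $x_0$ and the equation $x_0+\sum_jx_j=0$, and add $a+1$ times this equation to each of the others. After rescaling and renaming, we may assume that $1\le A_{ij}\le a$ and $\|x\|_\infty\le1$.

Let $\Lambda\ge1$, $\mu=\Lambda\sum_{ij}A_{ij}$ and $\alpha=1/(10\sqrt\mu)$. For each $j$, form a star with center $o_j$ and leaves $(i,j)$, where the edge to $(i,j)$ has weight $\Lambda A_{ij}$. Add two disjoint edges of weight $\mu$. Join the centers, and one endpoint of each added edge, by a path of unit edges. The graph has $O(m^2)$ edges. On the region $V_i=\{(i,j):1\le j\le m\}$, impose the size constraint
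$$\sum_j\Lambda A_{ij}\,f(i,j)=\alpha\Lambda b_i .$$

Set $f=\alpha x_j$ on star $j$. A common value of magnitude at most $\alpha$ on the two added edges restores balance, and leaves $f^\top Df<1$. Move the values on these two edges in opposite directions, keeping balance, until $f^\top Df=1$. All values are then at most $10\alpha$ in magnitude, and only the unit edges carry energy. Hence $\mathrm{OPT}=O(m\alpha^2)$.

The algorithm therefore returns an $f$ that satisfies the size constraints and
$$\Lambda\sum_{ij}A_{ij}\big(f(i,j)-f(o_j)\big)^2=O(m\alpha^2).$$
Put $\hat x_j=f(o_j)/\alpha$. By Cauchy–Schwarz, $\|A\hat x-b\|_\infty=O(m\sqrt{a/\Lambda})$. Taking $\Lambda$ to be a large multiple of $m^2a/\delta^2$ finishes the proof. ∎

## 6. Conclusion

We have shown that, at fixed accuracy and up to logarithmic factors, the spectral relaxation of normalized cut with $m$ linear constraints can be solved globally for the cost of reading the input and inverting an $m\times m$ matrix. The same holds for a fixed number of segments and inequalities. Improving the dependence on $m$ would improve general linear solvers.

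Two questions remain. One is whether the logarithmic factors can be reduced enough to compete with Lanczos iteration on real images. The other is whether a similar additive bound holds when the quadratic energy is replaced by total variation.
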